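# The limits of computable parameters for weighted matrix completion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a deterministic sampling pattern and a nonnegative weight matrix, we ask up to what rank one can certify, in polynomial time, that all matrices with bounded entries are recoverable in the weighted error. For arbitrary weights, fixed rank and fixed accuracy, we determine the answer up to a constant factor. If the pattern permits stable recovery at rank $R$, then a semidefinite program certifies rank $c\log R$, while certifying rank $C\log R$ is NP-hard. When rank is replaced by max norm, the threshold is of order $\sqrt R$. The hard instances use weights that are not of rank one. For uniform weights, we prove an unconditional bound for sum-of-squares certificates: for each large fixed $r$, there are $d\times d$ patterns that permit stable recovery at rank $2^{c\sqrt r}$ but require degree proportional to $d$ to certify rank $r$.

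## 1. INTRODUCTION

Matrix completion is the task of estimating a low-rank matrix from some of its entries. It is well understood when the observed positions are random [3–5]. In applications such as collaborative filtering, however, the positions come with the data, and one would like to test whether they suffice.

Several tests are available. Heiman, Schechtman and Shraibman [6] and Bhojanapalli and Jain [7] use the spectral gap of the pattern. Lee and Shraibman [8] allow an arbitrary weight on each entry and use a semidefinite program. Foucart, Needell, Plan and Wootters [1] treat noisy observations, using the distance from the pattern to a rank-one weight matrix. They stress that their parameter can be computed, in contrast to the restricted isometry constant of compressive sensing [12, 13]. Their sequel with Pathak [2, Questions 2 and 3] asks which weights a given pattern supports, first in general and then for rank one, and how this can be certified.

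These tests are sufficient conditions. The lower bounds in [2] concern special families of patterns, and Chatterjee's characterization [9] is asymptotic and concerns dense patterns. The hardness results of [10, 11] are about finding a completion from given values. None of these works says how far the best polynomial-time test is from the truth.

In this work, we answer that question for arbitrary weights and fixed rank. We give a computable parameter which is two-sided up to an exponential change in the rank, and we prove that the exponential is unavoidable unless P = NP. For the max-norm model the loss is quadratic, and this too is optimal. We do not prove NP-hardness for rank-one weights. For uniform weights we show instead that sum-of-squares certificates, even of linear degree, suffer a stretched-exponential loss.

The exponential arises as follows. Two very different sign matrices of rank $r$ can agree on a pattern whose normalized second singular value is only $O(1/r)$. Our reduction hides whether such a pair exists. When none exists, the pattern behaves like a pair of Gaussian vectors with correlation $\rho=O(1/r)$. A rank-$R$ matrix *with bounded entries* detects this correlation only to the extent $\rho\log R$.

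The last fact is a form of Pisier's bound on the $K$-convexity constant [17], and we use his argument. The reduction follows the long-code scheme of Khot, Kindler, Mossel and O'Donnell [15], with a sampling step in the spirit of Khot and Regev [16]. Our rounding builds on Lee and Shraibman's work on approximate rank [14]. The sum-of-squares bound uses the construction of Grigoriev, Schoenebeck and Tulsiani [18–20], and Feige's idea [21] that a random instance looks uniform to every coloring.

### 1.1 Model

Let $\Omega\subset[d_1]\times[d_2]$ be a pattern with $m\ge1$ entries, and let $d=\max(d_1,d_2)$. Let $W$ be a nonnegative matrix whose entries sum to one. As in [1], $\circ$ is the Hadamard product and $X^{(t)}$ is an entrywise power. Set
$$\|X\|_W:=\|W^{(1/2)}\circ X\|_F,\qquad \|X\|_\Omega:=\|\mathbf 1_\Omega\circ X\|_F/\sqrt m .$$
The max norm $\|X\|_{\max}$ is the minimum of $\|U\|_{2,\infty}\|V\|_{2,\infty}$ over factorizations $X=UV^T$. We scale the bound on the entries to one and consider the classes
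$$\mathcal K_r:=\{X:\operatorname{rank}X\le r,\ \|X\|_\infty\le1\},\qquad 
\mathcal B_\alpha:=\{X:\|X\|_{\max}\le\alpha,\ \|X\|_\infty\le1\}.$$
It is known that $\mathcal K_r\subset\mathcal B_{\sqrt r}$ [1, Remark 3].

We observe $Y=M+Z$ on $\Omega$, where $M$ belongs to a class $\mathcal K$ and $Z$ is any noise with $\|Z\|_\Omega\le\sigma$. The best error of any estimator, efficient or not, is
$$\operatorname{err}(\mathcal K,\sigma):=\inf_{\hat M}\ \sup_{M\in\mathcal K,\ \|Z\|_\Omega\le\sigma}\|\hat M(Y_\Omega)-M\|_W .$$
Considering the data $(M+M')/2$ shows that
$$M,M'\in\mathcal K,\quad \|M-M'\|_\Omega\le2\sigma\quad\Longrightarrow\quad \operatorname{err}(\mathcal K,\sigma)\ge\tfrac12\|M-M'\|_W. \tag{1}$$
From now on, $C$ denotes an absolute constant whose value may change.

### 1.2 Computable parameter

Our parameter optimizes over a stand-in $P$ for the matrix of squared errors:
$$\theta_r(\sigma)^2:=\max\Big\{\langle W,P\rangle:\ 0\le P_{ij}\le1,\ \ \|P\|_{\max}\le r,\ \ \tfrac1m\langle\mathbf 1_\Omega,P\rangle\le\sigma^2\Big\}. \tag{2}$$
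The max-norm constraint says that $P$ is the off-diagonal block of a positive semidefinite matrix with diagonal at most $r$. Thus (2) is a semidefinite program, and it can be solved to any fixed accuracy in polynomial time.

The program is a variant of the dual of the one in [8], with noise and entrywise constraints added. A related relaxation appears in [29]. It is never weaker than the dual max norm or the spectral norm used in [1], since
$$\theta_r(\sigma)^2\le\sigma^2+r\big\|W-\tfrac1m\mathbf 1_\Omega\big\|_{\max^*}\le\sigma^2+r\sqrt{d_1d_2}\,\big\|W-\tfrac1m\mathbf 1_\Omega\big\|. \tag{3}$$

## 2. MAIN RESULTS

### 2.1 A two-sided guarantee

A small value of $\theta_r$ guarantees recovery by convex programming. A large value rules out recovery by any method at a higher rank.

**Theorem 2.1 (Two-sided parameter).** *Let $\Omega,W$ be arbitrary, $r\ge1$, $\sigma\ge0$ and $0<\varepsilon<1$.*

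*(a) If $M\in\mathcal B_{\sqrt r}$, and in particular if $M\in\mathcal K_r$, then every $\hat M\in\mathcal B_{\sqrt r}$ with $\|\hat M-Y\|_\Omega\le\sigma$ satisfies $\|\hat M-M\|_W\le2\theta_r(\sigma)$.*

*(b) Conversely,*
$$\theta_r(\sigma)\le\operatorname{err}(\mathcal K_R,\sigma+\varepsilon)+\varepsilon\qquad\text{if }R\ge2^{Cr/\varepsilon^2}, \tag{4}$$
$$\theta_r(\sigma)^2\le\operatorname{err}(\mathcal K_R,\sigma+\varepsilon)+\varepsilon\qquad\text{if }R\ge Cr^2\varepsilon^{-2}\log(2d), \tag{5}$$
$$\theta_r(\sigma)^2\le\operatorname{err}(\mathcal B_r,\sigma). \tag{6}$$

### 2.2 Optimality among all computable parameters

Our main theorem shows that neither the exponential loss in (4) nor the quadratic loss in (6) can be avoided.

**Theorem 2.2 (Exponential gap).** *For every $0<\varepsilon<1$ there are $c>0$ and $r_0$ with the following property. For each fixed integer $r\ge r_0$, it is NP-hard, given $\Omega$ and a rational weight matrix $W$, to distinguish between these two cases.*

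*(i) There are $M,M'\in\mathcal K_r$ which agree exactly on $\Omega$ and satisfy $\|M-M'\|_W\ge1$.*

*(ii) Every $H$ with $\|H\|_\infty\le1$ and either $\operatorname{rank}H\le2^{cr}$ or $\|H\|_{\max}\le cr$ satisfies*
$$\big|\,\|H\|_W^2-\|H\|_\Omega^2\,\big|\le\varepsilon. \tag{7}$$

**Corollary 2.3 (Certification thresholds).** *Fix $0<\varepsilon\le1/20$. There are $c_1,c_2>0$ such that the following holds for fixed integers $1\le r\le R$ with $R$ large. Consider the task of distinguishing, given $(\Omega,W)$, between*
$$\text{(A)}\ \ \operatorname{err}(\mathcal K_R,\sigma)\le2\sigma+\varepsilon\ \text{ for all }\sigma\ge0,\qquad\qquad\text{(B)}\ \ \operatorname{err}(\mathcal K_r,0)\ge\tfrac12 .$$
*It is solvable in polynomial time if $r\le c_1\log R$, and NP-hard if $r\ge c_2\log R$.*

*With $\mathcal B_R,\mathcal B_r$ in place of $\mathcal K_R,\mathcal K_r$, it is solvable in polynomial time if $r\le\sqrt R$, and NP-hard if $r\ge c_2\sqrt R$.*

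**Remark 1 (Scope of the hardness).** Theorem 2.2 does not depend on the noise model. In case (i), recovery fails without noise. In case (ii), every bounded matrix of rank at most $2^{cr-1}$ that fits the data is accurate, when $M$ is of the same kind. This covers the Gaussian noise of [1], for which $\|Z\|_\Omega\le2\sigma$ with high probability. We do not claim that such a matrix can be found efficiently.

The reduction sends unsatisfiable formulas to case (ii). So, unless NP = coNP, no efficiently checkable proof system has short proofs that exclude (i) for all patterns in case (ii).

**Remark 2 (Rank versus dimension).** The exponential gap is a phenomenon of fixed rank and large dimension. By (5), $\theta_r$ loses only a polynomial in the rank once $r\ge\log d$.

### 2.3 Uniform weights

The weights in Theorem 2.2 are not of rank one. For uniform weights we consider a broad class of certificates.

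Treat the entries of $U,V,U',V'\in\mathbb R^{d\times r}$ as indeterminates, and set $M=UV^T$ and $M'=U'V'^T$. Let $(h_l)$ list the polynomials
$$1\pm M_{ij},\qquad 1-|U_i|^2,\qquad r-|V_j|^2$$
and their primed versions. Here $U_i,V_j$ are rows and $|\cdot|$ is the Euclidean norm. Every pair in $\mathcal K_r$ has factorizations with all $h_l\ge0$. A *sum-of-squares certificate of the bound $\omega$ at rank $r$* is an identity
$$\omega-\|M-M'\|_W^2=\sum_{\Lambda}s_\Lambda\prod_{l\in\Lambda}h_l+\sum_{(i,j)\in\Omega}q_{ij}\,(M_{ij}-M'_{ij}), \tag{8}$$
where the $s_\Lambda$ are sums of squares of polynomials and the $q_{ij}$ are polynomials. Its degree is the largest degree of a summand. For example, the noiseless spectral bound coming from (3) has a certificate of degree four.

**Theorem 2.4 (Uniform weights).** *For every $0<\varepsilon<1$ there are $c>0$ and $r_0$ with the following property. For each integer $r\ge r_0$ there is $c'>0$ such that, for infinitely many $d$, some $d\times d$ pattern satisfies both statements below, with $W_{ij}=1/d^2$.*

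*(a) Inequality (7) holds for all $H$ with $\|H\|_\infty\le1$ and $\operatorname{rank}H\le2^{c\sqrt r}$.*

*(b) Every certificate (8) at rank $r$ of degree at most $c'd$ has $\omega\ge1/2$.*

## 3. PROOFS

We use two standard facts. The max norm is submultiplicative under Hadamard products. By Grothendieck's inequality [1, Theorem 2.2], a matrix of max norm at most $\alpha$ is $2\alpha$ times a convex combination of rank-one sign matrices. Averaging $k$ independent draws from this combination and applying Hoeffding's inequality gives the following.

**Lemma 3.1.** *If $\|X\|_{\max}\le\alpha$, there is a random matrix $S$ of rank at most $k$ and max norm at most $2\alpha$, with at most $2^k$ distinct rows and $2^k$ distinct columns, such that*
$$\mathbb E(S_{ij}-X_{ij})^2\le4\alpha^2/k,\qquad \Pr(|S_{ij}-X_{ij}|>\delta)\le2e^{-k\delta^2/(8\alpha^2)} .$$

By John's theorem, any $N$-dimensional normed space $E$ has coordinates in which $\|v\|_E\le|v|\le\sqrt N\|v\|_E$. We always use such coordinates. Then $|f|\le\|f\|_{E^*}$ for all $f$.

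If $H\in\mathcal K_R$, we may write
$$H_{ij}^2=\langle f_i,g_j\rangle,\qquad \|f_i\|_{E^*}\le1,\quad\|g_j\|_E\le1,\quad\dim E\le R^2. \tag{9}$$
Indeed, let $E$ be the column space of $H\circ H$ with the $\ell_\infty$ norm, $g_j$ the $j$th column, and $f_i$ evaluation at the $i$th entry.

### 3.1 Proof of Theorem 2.1

For (a), set $H=(\hat M-M)/2$. Then $H\in\mathcal B_{\sqrt r}$ and $\|H\|_\Omega\le\sigma$, so $H\circ H$ is feasible in (2). Hence $\|H\|_W\le\theta_r(\sigma)$.

For (b), let $P$ be optimal in (2). Then $P\in\mathcal B_r$, $\|P\|_\Omega\le\sigma$ and $\|P\|_W\ge\langle W,P\rangle$. Applying (1) to $\pm P$ gives (6).

By Lemma 3.1 and a union bound, some $S$ of rank at most $Cr^2\varepsilon^{-2}\log(2d)$ has $\|S-P\|_\infty\le\varepsilon/2$. Applying (1) to $\pm S/(1+\varepsilon/2)$ gives (5).

Finally, $\|P^{(1/2)}\|_W=\theta_r(\sigma)$ and $\|P^{(1/2)}\|_\Omega\le\sigma$. So (4) follows by applying (1) to $\pm H$, with $H$ from the next lemma.

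**Lemma 3.2.** *There is $H$ with $\|H\|_\infty\le1$ and rank at most $2^{Cr/\varepsilon^2}$ which is within $\varepsilon$ of $P^{(1/2)}$ in both $\|\cdot\|_W$ and $\|\cdot\|_\Omega$.*

*Proof.* Set $\delta=\varepsilon/5$ and $k=\lceil16r^2/\delta^4\rceil$. Lemma 3.1 gives a matrix $S$ with
$$\sum_{i,j}\big(W+\tfrac1m\mathbf 1_\Omega\big)_{ij}\,|S_{ij}-P_{ij}|\le\delta^2 .$$
Let $\psi(z)=\sqrt{\min(\max(z,0),1)}$, applied entrywise. Since $|\psi(z)-\psi(z')|^2\le|z-z'|$, the matrix $\psi(S)$ is within $\delta$ of $P^{(1/2)}$ in both seminorms.

By Jackson's theorem [22], a continuous function on $[-1,1]$ has a polynomial approximation of degree $n$ with error at most six times its modulus of continuity at $1/n$. Hence some polynomial $q$ of degree at most $n=\lceil72r/\delta^2\rceil$ satisfies $|q(z)-\psi(2rz)|\le\delta$ on $[-1,1]$.

The Chebyshev coefficients of $q$ are at most $4$ in absolute value. The monomial coefficients of the $j$th Chebyshev polynomial have absolute sum at most $3^j$. Since $\|S/2r\|_{\max}\le1$, the matrix $Q=q(S/2r)$ has max norm at most $A:=6\cdot3^n$.

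Delete repeated rows and columns of $Q$, leaving at most $4^k$ entries. Apply Lemma 3.1 to the result with $k'=\lceil8A^2\delta^{-2}(2k+2)\rceil$, take a union bound, and restore the repetitions. This gives $Q'$ of rank at most $k'\le2^{Cr/\varepsilon^2}$ with $\|Q'-\psi(S)\|_\infty\le2\delta$. The matrix $H=Q'/(1+2\delta)$ satisfies $\|H\|_\infty\le1$ and $\|H-\psi(S)\|_\infty\le4\delta$. □

### 3.2 Proof of Theorem 2.2

A *2-to-1 game* is a bipartite multigraph on $\mathcal V\cup\mathcal U$ in which each edge $e=(v,u)$ carries a two-to-one map $\pi_e:[2L]\to[L]$. A labeling assigns $\operatorname{lab}(v)\in[L]$ and $\operatorname{lab}(u)\in[2L]$. It satisfies $e$ if $\pi_e(\operatorname{lab}(u))=\operatorname{lab}(v)$. The value of the game is the largest fraction of edges that a labeling satisfies.

**Theorem 3.3 (2-to-1 games [23–25]).** *For every $\eta>0$ there is $L$ such that it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.*

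We may assume that the game is unweighted and that all vertices of $\mathcal V$ have the same degree. To arrange this, copy each $v$ in proportion to its weight, and round its edge distribution to a common polynomial denominator. The value changes by an arbitrarily small constant.

After halving $c$ and increasing $r_0$, we may also assume that $r=2^\ell\ge32$.

**The reduction.** Let $\mathsf A=\mathbb F_2^{2\ell}$ and $\mathsf A^*=\mathsf A\setminus\{0\}$. Define a distribution $\mu$ on triples $(a,b,b')$ as follows. The pair $(b,b')$ is uniform in $\mathsf A^2$, and $a$ is uniform among the nonzero vectors orthogonal to both. By symmetry, $a$ is uniform in $\mathsf A^*$. Let
$$(Tg)(a):=\mathbb E_\mu[g(b,b')\mid a].$$

Fix an integer $t$, and consider this experiment.

1. Choose $v\in\mathcal V$ and $x\in(\mathsf A^*)^L$ uniformly.
2. Independently for $s=1,\dots,t$, choose a uniform edge $e_s=(v,u_s)$ at $v$ and a string $y_s\in\mathsf A^{2L}$. For each $l\in[L]$ independently, the two coordinates of $y_s$ in $\pi_{e_s}^{-1}(l)$ are drawn from $\mu$ conditioned on $a=x_l$.

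The rows of our matrix are the outcomes, each repeated in proportion to its probability. For fixed $r,L,t$ there are polynomially many. The columns are the triples $(s,u,y)\in[t]\times\mathcal U\times\mathsf A^{2L}$. Each row is observed in its $t$ columns $(s,u_s,y_s)$, and this defines $\Omega$.

The matrix $W$ is the law of the following entry. Choose a uniform row, with vertex $v$. Then choose the column $(s,u,y)$, where $s$ and $y$ are uniform and $(v,u)$ is a fresh uniform edge at $v$.

**Games of large value.** Suppose a labeling satisfies a fraction $1-\eta$ of the edges, where $\eta\le1/(2t)$. Call a row good if $e_1,\dots,e_t$ are all satisfied. At least half of the rows are good.

Give row $i$ the vector $a_i=x_{\operatorname{lab}(v)}$, and give column $j=(s,u,y)$ the vector $b_j=y_{\operatorname{lab}(u)}$. Split each vector into two halves in $\mathbb F_2^\ell$. On good rows, set
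$$M_{ij}=(-1)^{a_i^{1}\cdot b_j^{1}},\qquad M'_{ij}=(-1)^{a_i^{2}\cdot b_j^{2}},$$
and let both matrices vanish elsewhere. Each has at most $r$ distinct nonzero rows, so $M,M'\in\mathcal K_r$.

On a good row, $M_{ij}=M'_{ij}$ exactly when $a_i\cdot b_j=0$. This holds at every observed entry. Under $W$, the vector $b_j$ is uniform and independent of the row, and $a_i\ne0$. Thus $\|M-M'\|_W^2\ge\frac12\cdot\frac12\cdot4=1$, which is case (i).

**Games of small value.** For $-1\le s\le1$, let $U_sh(x)=\mathbb E\,h(sx+\sqrt{1-s^2}\,x')$ be the Gaussian noise operator. For a compact convex subset $\mathcal C$ of the unit ball of $E$, define
$$\Gamma(\mathcal C,s):=\sup_{n,\ h:\mathbb R^n\to\mathcal C}\ \mathbb E\|U_sh-\mathbb Eh\|_E ,$$
where $h$ is measurable and expectations are with respect to the standard Gaussian measure. We need three lemmas.

**Lemma 3.4.** *On mean-zero functions, $TT^*=\rho^2I$ for some $0<\rho\le3/r$.*

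**Lemma 3.5.** *Given $r$, $N_0$ and $\delta>0$, one can choose $t$ and $0<\eta\le1/(2t)$, independently of $L$, so that the following holds for games of value at most $\eta$. If $\dim E\le N_0$ and $P_{ij}=\langle f_i,g_j\rangle$ with $\|f_i\|_{E^*}\le1$ and $g_j\in\mathcal C$, then*
$$\big|\big\langle\tfrac1m\mathbf 1_\Omega-W,\ P\big\rangle\big|\le\Gamma(\mathcal C,2\rho)+4\delta .$$

**Lemma 3.6.** *Let $0\le s\le1/4$ and $\dim E=N$. Then $\Gamma(\mathcal C,s)\le Cs\log(2N)$. If $\mathcal C$ is the probability simplex in $\ell_1^N$, then $\Gamma(\mathcal C,s)\le s\sqrt{2\log N}$.*

Case (ii) follows from these. Set
$$\delta=\varepsilon/16,\qquad R=2^{cr},\qquad k_0=\lceil8c^2r^2/\delta^2\rceil,\qquad N_0=\max(R^2,2^{k_0}).$$
If $H\in\mathcal K_R$, then (9) and the lemmas bound the left side of (7) by
$$C\rho\log(2R^2)+4\delta\le C(c+1/r)+4\delta .$$

If $H\in\mathcal B_{cr}$, apply Lemma 3.1 with $k=k_0$ and clip the entries to $[-1,1]$. This gives $H'$ with at most $2^{k_0}$ distinct columns and $\|H-H'\|_W^2+\|H-H'\|_\Omega^2\le\delta^2$. Replacing $H$ by $H'$ changes the left side of (7) by at most $4\delta$.

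Now $H'^2_{ij}=\langle f_i,g_j\rangle$, where $g_j$ is the standard basis vector recording the type of column $j$, and $\|f_i\|_\infty\le1$. By the simplex bound, the left side of (7) is at most
$$2\rho\sqrt{2k_0}+8\delta\le C(c/\delta+1/r)+8\delta .$$
Both bounds are at most $\varepsilon$ when $c$ is a small multiple of $\varepsilon^2$ and $r_0$ is a large multiple of $1/\varepsilon$. Theorem 3.3 completes the proof. It remains to prove the lemmas.

*Proof of Lemma 3.4.* The distribution $\mu$ is invariant under $(a,b,b')\mapsto(G^{-T}a,Gb,Gb')$ for invertible $G$. These maps act doubly transitively on $\mathsf A^*$. So the transition matrix $TT^*$ has one value $\beta$ on its diagonal and one value $\beta'$ off it. On mean-zero functions it acts as $\rho^2:=\beta-\beta'$.

Given $(b,b')$, the number of choices of $a$ is between $r^2/4-1$ and $r^2-1$, and it is not always $r^2-1$. Therefore
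$$\frac1{r^2-1}<\beta\le\frac1{r^2/4-1}\le\frac9{r^2}.$$
The rows of $TT^*$ sum to one, so $0\le\beta'<\beta$. □

For Lemma 3.6, and again in Section 3.4, we use a fact about power series.

**Lemma 3.7.** *Let $\phi(z)=\sum_kc_kz^k$ be real with $\sum_k|c_k|\le B$, where $B\ge1$.*

*(a) If $|\phi|\le1$ on $[-1,1]$, then $|\phi(s)-\phi(0)|\le Cs\log(2B)$ for $0\le s\le1/4$.*

*(b) If $|\phi|\le1$ on $[0,1]$, then $|c_1|\le C\log^2(2B)$.*

*Proof.* Let $q$ be the truncation of $\phi$ at degree $n=\lceil\log_2(2B)\rceil$. Then $|\phi(z)-q(z)|\le|z|$ for $|z|\le1/2$.

In (a), $|q|\le2$ on $[-\frac12,\frac12]$. Bernstein's inequality gives $|q'(z)|\le2n/\sqrt{1/4-z^2}\le5n$ for $|z|\le\frac14$. Hence $|\phi(s)-\phi(0)|\le(5n+1)s$.

In (b), $|q|\le2$ on $[0,\frac12]$. Markov's inequality for polynomials gives $|c_1|=|q'(0)|\le8n^2$. □

*Proof of Lemma 3.6.* Choose a measurable $f$, with values in the dual unit ball, such that $\langle f,U_sh-\mathbb Eh\rangle=\|U_sh-\mathbb Eh\|_E$ pointwise. The function $\phi(z)=\mathbb E\langle f,U_zh\rangle$ is bounded by one on $[-1,1]$. Its $k$th coefficient is the inner product of the degree-$k$ Hermite components of $f$ and $h$. By Cauchy–Schwarz,
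$$\sum_k|c_k|\le\big(\mathbb E|f|^2\ \mathbb E|h|^2\big)^{1/2}\le\sqrt N .$$
Lemma 3.7(a) gives the first bound.

The Gaussian logarithmic Sobolev inequality implies $\operatorname{Ent}(U_sw)\le s^2\operatorname{Ent}(w)$ for $w\ge0$ [28]. Sum this over the coordinates of a simplex-valued $h$ to obtain
$$\mathbb E\,\mathrm{KL}(U_sh\,\|\,\mathbb Eh)\le s^2\,\mathbb E\,\mathrm{KL}(h\,\|\,\mathbb Eh)\le s^2\log N .$$
Pinsker's and Jensen's inequalities give the second bound. □

For a function $g$ from a product space to $\mathbb R^N$, let $g=\sum_Sg_S$ be its orthogonal (Hoeffding) decomposition. Set
$$\operatorname{Inf}_l^{\le k}(g):=\sum_{S\ni l,\ |S|\le k}\mathbb E|g_S|^2 .$$
This is convex in $g$, and its sum over $l$ is at most $k\,\mathbb E|g|^2$. The proof of Lemma 3.5 rests on the following comparison with Gaussian space.

**Lemma 3.8.** *Given $r,N_0,\delta$, there are $k$ and $\tau>0$, independent of $L$, with this property. If $\dim E\le N_0$ and $g:(\mathsf A^2)^L\to\mathcal C$ has $\operatorname{Inf}_l^{\le k}(g)\le\tau$ for all $l$, then*
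$$\mathbb E_x\|T^{\otimes L}g(x)-\mathbb Eg\|_E\le\Gamma(\mathcal C,2\rho)+\delta .$$

*Proof of Lemma 3.5.* With $k,\tau$ from Lemma 3.8, take
$$t=\lceil N_0/\delta^2\rceil,\qquad \eta=\min\Big(\frac1{2t},\ \frac{\delta\tau^2}{16kN_0^2}\Big).$$
Define $g_u(y)=\frac1t\sum_sg_{(s,u,y)}$. For $e=(v,u)$, let $g_e$ be $g_u$ viewed as a function on $(\mathsf A^2)^L$, with coordinates paired by $\pi_e$. Let $g_v$ be the average of $g_e$ over the edges at $v$. All these functions take values in $\mathcal C$.

The $W$-average of row $i$ of $P$ is $\langle f_i,\mathbb Eg_v\rangle$. Its average over the observed entries is $\langle f_i,\frac1t\sum_sg_{(s,u_s,y_s)}\rangle$. Given $(v,x)$, the $t$ summands are independent and have Euclidean norm at most $\sqrt{N_0}$. Their average has mean $T^{\otimes L}g_v(x)$, and its expected distance from that mean is at most $\sqrt{N_0/t}\le\delta$. Thus
$$\big|\big\langle\tfrac1m\mathbf 1_\Omega-W,P\big\rangle\big|\le\delta+\mathbb E_v\mathbb E_x\|T^{\otimes L}g_v(x)-\mathbb Eg_v\|_E . \tag{10}$$

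Call $v$ exceptional if $\operatorname{Inf}_l^{\le k}(g_v)>\tau$ for some $l$, and give it such a label $l$. By convexity, at least a fraction $\tau/(2N_0)$ of the edges $e=(v,u)$ at $v$ have $\operatorname{Inf}_l^{\le k}(g_e)\ge\tau/2$. Moreover,
$$\operatorname{Inf}_l^{\le k}(g_e)\le\sum_{l'\in\pi_e^{-1}(l)}\operatorname{Inf}_{l'}^{\le2k}(g_u).$$
So for each such edge, $\pi_e^{-1}(l)$ meets the list $\{l':\operatorname{Inf}_{l'}^{\le2k}(g_u)\ge\tau/4\}$. This list depends only on $u$ and has at most $8kN_0/\tau$ elements.

Label each $u$ by a random element of its list, or arbitrarily if the list is empty. If a fraction $\zeta$ of $\mathcal V$ is exceptional, this satisfies on average at least a fraction $\zeta\tau^2/(16kN_0^2)$ of the edges. Hence $\zeta\le\delta$. The exceptional vertices contribute at most $2\delta$ to (10), and Lemma 3.8 handles the others. □

To prove Lemma 3.8 we use the invariance principle of Mossel, O'Donnell and Oleszkiewicz [26], in the Lipschitz form of Isaksson and Mossel [27, Section 3]. An *ensemble* is an orthonormal basis of the mean-zero functions on a finite probability space. A polynomial in independent ensembles is *multilinear* if each monomial uses at most one variable from each.

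**Theorem 3.9 (Invariance principle).** *Given $N,k$ and $\kappa,\delta>0$, there is $\tau>0$ such that the following holds. Let $\mathcal X$ be a sequence of independent ensembles on spaces whose atoms have mass at least $\kappa$. Let $Q$ be an $\mathbb R^N$-valued multilinear polynomial of degree at most $k$, variance at most $N$, and influences at most $\tau$. If $\Psi$ is 1-Lipschitz and $\mathcal G$ consists of independent standard Gaussians, then*
$$|\mathbb E\Psi(Q(\mathcal X))-\mathbb E\Psi(Q(\mathcal G))|\le\delta .$$

*Proof of Lemma 3.8.* Let $(\xi_b)$ be an ensemble on $\mathsf A^*$. By Lemma 3.4, the functions $T^*\xi_b/\rho$ are orthonormal, and $T$ maps them to $\rho\xi_b$. Complete them to an ensemble on $\mathsf A^2$. The added functions lie in the kernel of $T$. Expanding in these two groups of variables gives a multilinear $Q$ with
$$g=Q(\mathcal X',\mathcal X''),\qquad T^{\otimes L}g=Q(\rho\,\xi,0),\qquad\mathbb Eg=Q(0,0).$$

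Choose $k$ with $2^{-k}\sqrt{N_0}\le\delta/9$. Choose $\tau$ so that Theorem 3.9 holds with error $\delta/9$, with $\kappa=r^{-4}$, and for every $N\le N_0$. Truncating $Q(\cdot/2,\cdot/2)$ or $Q(\rho\,\cdot,0)$ at degree $k$ changes it by at most $\delta/9$ in $L^2$. So Theorem 3.9 applies to either untruncated polynomial with total error $\delta/3$.

The function $Q(\mathcal X'/2,\mathcal X''/2)$ is the average of $g$ obtained by resampling each coordinate with probability $1/2$. It therefore takes values in $\mathcal C$. Apply invariance with $\Psi$ equal to the Euclidean distance to $\mathcal C$. The nearest point $h\in\mathcal C$ to $Q(\mathcal G'/2,\mathcal G''/2)$ then satisfies
$$\mathbb E\,|h-Q(\mathcal G'/2,\mathcal G''/2)|\le\delta/3 .$$

Let $h_0=\mathbb E[h\mid\mathcal G']$, which takes values in $\mathcal C$. Conditional expectation and $U_{2\rho}$ are contractions in $L^1$, so
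$$\mathbb E\,|U_{2\rho}h_0-Q(\rho\mathcal G',0)|\le\delta/3,\qquad|\mathbb Eh_0-\mathbb Eg|\le\delta/3 .$$
It follows that $\mathbb E\|Q(\rho\mathcal G',0)-\mathbb Eg\|_E\le\Gamma(\mathcal C,2\rho)+2\delta/3$. A second application of invariance, with $\Psi=\|\cdot-\mathbb Eg\|_E$, replaces $\mathcal G'$ by $\xi$ at a cost of $\delta/3$. □

### 3.3 Proof of Corollary 2.3

For rank, (B) implies $\theta_r(0)\ge1/4$ by Theorem 2.1(a). If $R\ge2^{Cr/\varepsilon^2}$, then (A) and (4) give $\theta_r(0)\le4\varepsilon\le1/5$. For max norm, (B) implies $\theta_{r^2}(0)^2\ge1/16$. If $r^2\le R$, then (A) and (6) give $\theta_{r^2}(0)^2\le1/20$. In both settings, solving (2) separates the cases.

For hardness, apply Theorem 2.2 with accuracy $\varepsilon^2/4$. Use the rank parameter $r'=\lceil c^{-1}\log_2(2R)\rceil$ in the first setting and $r'=\lceil R/c\rceil$ in the second. For a suitable $c_2$, case (i) implies (B), by (1) and the inclusion $\mathcal K_{r'}\subset\mathcal B_{\sqrt{r'}}$.

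In case (ii), let $\hat M$ be any member of the class with $\|\hat M-Y\|_\Omega\le\sigma$. Then (7) applies to $(\hat M-M)/2$ and gives
$$\|\hat M-M\|_W\le2\sqrt{\sigma^2+\varepsilon^2/4}\le2\sigma+\varepsilon ,$$
which is (A). □

### 3.4 Proof of Theorem 2.4

Choose a prime $p\in(r/2,r]$. Let $\mathcal Q\subset\mathbb F_p$ be the set of nonzero squares, and let $D=|\mathcal Q|=(p-1)/2$. Set $R=2^{c\sqrt r}$, let $\delta$ be a small multiple of $\varepsilon$, and let $N_1=\lceil(1+2/\delta)^{R^2}\rceil$. Fix an integer $K>\delta^{-2}D\log N_1$.

For each $a\in\mathcal Q$, take a set $J_a$ of $n$ *points*, with the sets disjoint. Draw $d=Kn$ independent uniform *tuples* $(j_a(i))_{a\in\mathcal Q}\in\prod_aJ_a$, indexed by $i\in[d]$. Define
$$\Omega:=\{(i,i'):\ j_a(i)=j_a(i')\text{ for some }a\}.$$
Let $\deg j$ be the number of tuples containing the point $j$.

**Lemma 3.10.** *There is $c''>0$ such that the following hold with probability tending to one as $n\to\infty$.*

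*(P1) All degrees are at most $\log n$. At most $\log n$ pairs of distinct tuples share two or more points.*

*(P2) $\sum_j(\deg j-K)^2\le2KDn$.*

*(P3) For every coloring of the points with $N_1$ colors, let $\nu'$ be the law of the color vector of tuple $i$, for uniform $i\in[d]$. Let $\nu$ be the law for a uniform element of $\prod_aJ_a$. Then $\nu'$ and $\nu$ are within $\delta$ in total variation.*

*(P4) Every set $I$ of at most $s_0:=c''n$ tuples covers at least $(D-\frac98)|I|$ points.*

Fix such an outcome, with $n$ large.

**Proof of (a).** Let $H\in\mathcal K_R$, and write $P=H\circ H$ as in (9). Let $\bar g$ be the mean of all $g_i$. Let $G(j)$ be their mean over the tuples containing $j$, and let $\bar P_j\in[0,1]$ be the mean of $P$ over ordered pairs of such tuples. Empty means are zero.

The sum $\sum_j(\deg j)^2\bar P_j$ counts each observed entry once for each shared point. By (P1), it differs from $\sum_\Omega P_{ii'}$ by at most $2KDn$. By (P2) and Cauchy–Schwarz, $\sum_j\deg j\,|\deg j-K|\le CK^{3/2}Dn$. As $K\ge\delta^{-2}$, we obtain
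$$\frac1{K^2Dn}\sum_\Omega P_{ii'}=\frac1{KDn}\sum_j\deg j\cdot\bar P_j+O(\delta)=\mathbb E_i\Big\langle f_i,\frac1D\sum_aG(j_a(i))\Big\rangle+O(\delta).$$
Taking $P$ to be the all-ones matrix shows that $m=(1+O(\delta))K^2Dn$. Since $\|H\|_W^2=\mathbb E_i\langle f_i,\bar g\rangle$, it follows that
$$\big|\,\|H\|_\Omega^2-\|H\|_W^2\,\big|\le\frac1D\,\mathbb E_i\Big\|\sum_a\big(G(j_a(i))-\bar g\big)\Big\|_E+C\delta. \tag{11}$$

Partition the unit ball of $E$ into at most $N_1$ cells of diameter at most $2\delta$. Color each point $j$ by the cell containing $G(j)$. Let $\kappa=(\kappa_a)$ be the color vector of a uniform $i\in[d]$. Set $h(\kappa)=\mathbb E[g_i\mid\kappa]$, with $h=0$ on vectors that do not occur. The vector $\mathbb E_{\nu'}[h\mid\kappa_a]$ is an average of vectors $G(j)$ from one cell, so it is within $2\delta$ of $G(j_a(i))$.

Next we replace $\nu'$ by the product law $\nu$. For a fixed value of $\kappa_a$, let $w',w$ be its probabilities under the two laws, and let $h',h''$ be the corresponding conditional means of $h$. Then
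$$w'(h'-h'')=(w'h'-wh'')+(w-w')h''.$$
Taking norms, summing over colors and using (P3) gives
$$\mathbb E_{\nu'}\big\|\mathbb E_{\nu'}[h\mid\kappa_a]-\mathbb E_\nu[h\mid\kappa_a]\big\|_E\le2\|\nu'-\nu\|_1\le4\delta .$$
Replacing $\bar g$ by $\mathbb E_\nu h$, and the outer expectation by $\mathbb E_\nu$, also costs $O(\delta)$. So (11) is at most
$$\frac1D\,\mathbb E_\nu\|h_1\|_E+C\delta,\qquad\text{where}\quad h_1:=\sum_a\big(\mathbb E_\nu[h\mid\kappa_a]-\mathbb E_\nu h\big).$$

Choose $f$ with values in the dual unit ball such that $\langle f,h_1\rangle=\|h_1\|_E$. Using the Hoeffding decomposition under $\nu$, set
$$\phi(z)=\sum_Sz^{|S|}\,\mathbb E_\nu\langle f_S,h_S\rangle .$$
For $0\le z\le1$, the function $\sum_Sz^{|S|}h_S$ is the average of $h$ obtained by resampling each coordinate with probability $1-z$. Thus $|\phi|\le1$ on $[0,1]$. The coefficients of $\phi$ have absolute sum at most $\sqrt{\dim E}\le R$, and its linear coefficient is $\mathbb E_\nu\|h_1\|_E$. By Lemma 3.7(b), the left side of (11) is at most
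$$\frac{C\log^2(2R)}D+C\delta\le C\Big(c^2+\frac1r+\delta\Big).$$
This is at most $\varepsilon$ for suitable $c$, $r_0$ and $\delta$.

**Proof of (b).** Consider assignments $z$ of elements of $\mathbb F_p$ to the points. Let $\mathcal L_i$ be the space of assignments for which $a\mapsto z_{j_a(i)}$ is an affine function of $a$. Any two values extend to an affine function. So every nonzero vector in $\mathcal L_i^\perp$ has at least three nonzero coordinates, all on tuple $i$.

Write $\operatorname{wt}$ for the number of nonzero coordinates. Suppose that $w=\sum_{i\in I}w_i$ with $0\ne w_i\in\mathcal L_i^\perp$ and $|I|\le s_0$. By (P4), at most $\frac94|I|$ incidences between these tuples and points involve a point covered more than once. Therefore
$$\operatorname{wt}(w)\ge3|I|-\tfrac94|I|=\tfrac34|I|. \tag{12}$$
Call $w$ *derivable* if it has such a representation with $0\le|I|\le s_0/2$. Scalar multiples of derivable vectors are derivable. By (12), a sum of two derivable vectors is derivable whenever its weight is at most $s_0/4$.

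Define a linear functional $\tilde{\mathbb E}$ on functions of $z$. It sends the character $z\mapsto e^{2\pi\mathrm i\,w\cdot z/p}$ to $1$ if $w$ is derivable, and to $0$ otherwise. It has two properties.

1. If a real function $F$ is a sum of functions of at most $s_0/8$ coordinates, then $\tilde{\mathbb E}F^2\ge0$. Indeed, on vectors of weight at most $s_0/8$, having a derivable difference is an equivalence relation. So $\tilde{\mathbb E}F^2$ is the sum over equivalence classes of $|\sum_{w\in\text{class}}\hat F(w)|^2$.
2. On functions of a fixed set of at most $s_0/4$ coordinates, $\tilde{\mathbb E}$ is a true expectation. It averages over the annihilator of the subspace of derivable vectors supported on that set. In particular, it imposes the constraint $\mathcal L_i$ for each tuple $i$ inside the set.

Let $A_i(z)$ and $B_i(z)$ be the slope and intercept of the affine function through the first two values on tuple $i$. With $\chi$ the Legendre symbol, set
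$$M_{ii'}=\chi(A_i-A_{i'}),\qquad M'_{ii'}=\chi(B_{i'}-B_i). \tag{13}$$
We have $M=UV^T$, where $U_i$ is the standard basis vector indexed by $A_i$ and $V_{i'}=(\chi(b-A_{i'}))_{b\in\mathbb F_p}$, both padded to length $r$. Factor $M'$ in the same way. Each indeterminate in (8) is now a function of two coordinates of $z$, and all $h_l$ are nonnegative.

The two symbols in (13) are equal exactly when $(A_i-A_{i'})a=B_{i'}-B_i$ for some $a\in\mathcal Q$. Hence, for $z\in\mathcal L_i\cap\mathcal L_{i'}$,
$$M_{ii'}=M'_{ii'}\iff z_{j_a(i)}=z_{j_a(i')}\text{ for some }a. \tag{14}$$

Apply $\tilde{\mathbb E}$ to a certificate (8) of degree $k\le s_0/40$. The second sum vanishes, by property 2 and (14). Each product of the $h_l$ is a nonnegative function of at most $4k$ coordinates, so it is the square of such a function. By property 1, the first sum contributes a nonnegative amount. Thus $\omega\ge\tilde{\mathbb E}\|M-M'\|_W^2$.

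By property 2 and (14) again,
$$\tilde{\mathbb E}(M_{ii'}-M'_{ii'})^2\ge1-\sum_a\tilde{\mathbb E}\,\mathbf 1\{z_{j_a(i)}=z_{j_a(i')}\}.$$
For distinct points $j,j'$, we have $\tilde{\mathbb E}\,\mathbf 1\{z_j=z_{j'}\}=1/p$ unless $e_j-e_{j'}$ is derivable. By (12), such a derivation uses exactly two tuples, and these must share two points. By (P1), this affects only $O(D^2\log^3n)$ entries. Also $m=o(d^2)$. Consequently
$$\omega\ge(1-o(1))\Big(1-\frac Dp\Big)\ge\frac12$$
for large $n$. This proves (b) with $c'=c''/(40K)$. □

*Proof of Lemma 3.10.* The degrees are binomial with mean $K$, and the expected number of pairs sharing two points is bounded. This gives (P1).

The sum in (P2) has mean at most $KDn$. Up to an additive constant, it is twice the sum of the indicators $\mathbf 1\{j_a(i)=j_a(i')\}$ over $a$ and $i<i'$. These are pairwise independent, so the variance is $O(n)$ and Chebyshev's inequality applies.

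By Hoeffding's inequality and a union bound over colorings and events, (P3) fails with probability at most $N_1^{Dn}\,2^{N_1^D}e^{-2\delta^2Kn}$. This tends to zero.

For (P4), expose the points of $s$ given tuples one at a time. Each repeats an earlier point with probability at most $s/n$. So (P4) fails with probability at most
$$\sum_{1\le s\le s_0}\binom{Kn}s2^{sD}\Big(\frac sn\Big)^{9s/8}\le\sum_{1\le s\le s_0}\Big(eK2^D(s/n)^{1/8}\Big)^s .$$
This tends to zero if $c''=(2eK2^D)^{-8}$. □
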